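# Sharp Risk Bounds from the Regret of Hierarchical Bayesian Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Huggins and Tenenbaum (2015) showed that a Bayesian learner with log-loss regret $R$ on $T$ examples has generalization gap $O(\sqrt{R/T})$ for every bounded loss. We study how far this conversion can be improved. Over their class of smooth generalized linear models, it is tight: one fixed likelihood with a standard Gaussian prior on $\mathbb R^n$ has regret $O(n\ln(T/n))$ and gap $\Omega(\sqrt{n\ln(T/n)/T})$. For the two likelihoods that motivate their work, it is not. Consider logistic regression, or Gaussian regression with labels of bounded second moment. We show that the largest expected gap compatible with expected regret $R$ is $\Theta(\sqrt{\min\{R,n\}/T})$ for $2\le R\le n(T/n)^{1/16}$, and is within a logarithmic factor of this up to $R=T$. The upper bound holds for every prior, every input distribution and every bounded loss, however irregular. We apply it to hierarchical priors, and show with a Student's $t$ prior that the moment condition cannot be dropped.

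## 1. Introduction

A Bayesian model is trained with one loss and often judged by another. The posterior is determined by the log-loss, while the user may care about classification errors, the coverage of intervals, or the cost of a later decision. Huggins and Tenenbaum (2015), henceforth HT, gave a guarantee that covers all such uses: a log-loss regret bound controls the gap between the training and test performance of the posterior under any bounded loss. They used it to carry their comparisons of hierarchical priors from the online setting to the batch setting.

Logistic regression with the prior $\mathcal N(0,\sigma^2I)$ on $\mathbb R^n$ is a useful example. Writing $\hat\theta$ for the maximum likelihood estimate, the conversion bounds the gap by a multiple of
$$\sqrt{\frac{1+\|\hat\theta\|^2/\sigma^2+n\ln(1+T\sigma^2/n)}{T}}.$$
This suggests that vague priors overfit, and that narrow priors do too when the data favor a large parameter. For a fixed prior, it also exceeds the parametric rate by a logarithmic factor. Four questions follow.

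- **Q1** Can the conversion be improved under HT's assumptions?
- **Q2** For logistic and Gaussian regression, how large a gap does a given regret permit?
- **Q3** Which of the costs in the regret bounds for hierarchical priors show up as overfitting?
- **Q4** Can a robust prior overfit even in low dimension?

Earlier work does not settle these questions. Bounds built on the marginal likelihood or partition function (Germain et al., 2016; Maurer, 2025; Wang and Yang, 2026) have a complexity term of order $n\ln T$ in regular models. Chaining (Audibert and Bousquet, 2007) removes logarithms when the loss class has small metric entropy, but an arbitrary bounded loss need not give such a class. The analyses of Kuzborskij et al. (2019) and Aminian et al. (2022) concern the loss that defines the posterior. Stability and privacy bounds (Maurer, 2024; Zhou and Liu, 2026) apply to other losses, but they do not decay with $T$ for an untempered posterior with a fixed prior. We know of no earlier distribution-free $O(\sqrt{n/T})$ bound for arbitrary bounded losses, even in the example above.

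We answer Q1 with an example on which HT's bound is attained, logarithm included. Our main result addresses Q2. For logistic and Gaussian regression, the worst-case gap grows with the regret until the regret reaches $n$, and then stays constant while the regret grows by a power of $T/n$. No structure is assumed of the prior. Finally, we answer Q3 and Q4 for the three families of priors that HT study. Proofs are in the Appendices.

## 2. Bayesian Learning and Regret

A generalized linear model (GLM) predicts $y$ from $x\in\mathbb R^n$ with a likelihood $p(y\mid\theta\cdot x)$. Given $T\ge n$ examples $z_t=(x_t,y_t)$ and a prior $P_0$, let $P_T$ be the posterior, and put
$$L_\theta=-\sum_{t=1}^T\ln p(y_t\mid\theta\cdot x_t),\qquad L_{Bayes}=-\ln\int e^{-L_\theta}P_0(d\theta),\qquad \kappa=T/n.$$
The regret is $L_{Bayes}-\inf_\theta L_\theta$. By Bayes' rule it is a sum of two nonnegative terms:
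$$L_{Bayes}-\inf_\theta L_\theta=\mathrm{KL}(P_T\|P_0)+\Big(\mathbb E_{P_T}L_\theta-\inf_\theta L_\theta\Big).\tag{1}$$
HT work under two assumptions:
$$|\partial_u^2\ln p(y\mid u)|\le c\quad\text{for all }y,u,\tag{A1}$$
$$\|x_t\|_2\le1\quad\text{for all }t.\tag{A2}$$
We will use two of the resulting regret bounds.

**Proposition 1 (Kakade and Ng, 2004; HT, Section 4.1).** *Assume (A1) with $c=1$ and (A2). For the prior $\mathcal N(0,I)$ and every $\theta$,*
$$L_{Bayes}-L_\theta\le\tfrac12\|\theta\|^2+\tfrac n2\ln(1+\kappa).\tag{2}$$
*For the centered multivariate $t$ prior with scale $I$ and $n$ degrees of freedom,*
$$L_{Bayes}-L_\theta\le n\ln(1+\|\theta\|^2/n)+\tfrac n2\ln(4+2\kappa).\tag{3}$$

## 3. Risk Bounds

Now let the examples be i.i.d. from a distribution $\mathcal D$, which need not belong to the model. Let $\bar R$ be the expected regret. A *loss* is a measurable function $\ell_\theta(z)\in[0,1]$. For a draw $\theta\sim P_T$, define
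$$\mathrm{gap}=\mathbb E_{z\sim\mathcal D}\,\ell_\theta(z)-\frac1T\sum_{t=1}^T\ell_\theta(z_t),\qquad \Gamma=\mathbb E[\mathrm{gap}],\qquad\Delta=\mathbb E|\mathrm{gap}|.$$
HT bound the absolute value of the posterior mean of the gap, whose expectation lies between $\Gamma$ and $\Delta$. Our upper bounds are for $\Delta$. Our lower bounds are for $\Gamma$, and they use losses of HT's form $\ell(p(\cdot\mid\theta\cdot x),y)$.

**Theorem 2 (HT's conversion, in expectation).** *For every model, prior, distribution and loss, $\Delta\le\sqrt{(\bar R+\ln2)/(2T)}$.*

HT state a high-probability version. The version above follows in the same way from (1), Hoeffding's lemma and the Donsker–Varadhan inequality.

### 3.1. Smooth Likelihoods

The answer to Q1 is no, even for the simplest prior.

**Theorem 3 (Tightness for smooth GLMs).** *There are a GLM likelihood satisfying (A1) with $c=1$, a loss, and constants $\kappa_0,c_0>0$ with the following property. For every $n$, every $T\ge\kappa_0n$ and the prior $\mathcal N(0,I)$, some $\mathcal D$ satisfying (A2) gives*
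$$\Gamma\ge c_0\sqrt{\frac{n\ln\kappa}{T}},$$
*while on every sample the bound (2) at a maximum likelihood estimate is $O(n\ln\kappa)$.*

### 3.2. Logistic and Gaussian Regression

Fix $V\ge1$. In place of (A1) and (A2), we assume:

**(A3)** The likelihood is either logistic, $p(y\mid u)=1/(1+e^{-yu})$ with $y=\pm1$, or Gaussian, $p(y\mid u)=\mathcal N(y\mid u,1)$ with $\mathbb E_{\mathcal D}\,y^2\le V$.

The inputs are unrestricted. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $V$.

Our upper bound needs only the second term of (1), and it allows that term to be penalized. Let $\Omega:\mathbb R^n\to[0,\infty]$ be a closed convex function with $\Omega(0)=0$, and set
$$F(\theta)=L_\theta+\Omega(\theta),\qquad \mathcal E=\mathbb E\big[F(\theta)-\inf F\big],\quad\theta\sim P_T.$$
The penalty is a tool of the analysis and does not change the learner. With $\Omega=0$, (1) gives $\mathcal E\le\bar R$.

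**Theorem 4 (Risk meta-theorem).** *Assume (A3). For every prior, loss and penalty $\Omega$:*

*(a) if $\mathcal E\le VT$, then $\Delta\lesssim\sqrt{n\ln(e\kappa)/T}$;*

*(b) if $\mathcal E\le Vn\kappa^{1/16}$, then $\Delta\lesssim\sqrt{n/T}$.*

Part (b) is our main result. Its proof splits the examples into two groups.

The first group consists mainly of examples whose log-loss exceeds a multiple of $\ln\kappa$. It makes up an $O(1/\ln\kappa)$ fraction of the data, which cancels the logarithm in part (a).

On the second group, the evidence that $\theta$ gives about an example's membership in the training set is nearly linear in that example's gradient. The worst loss is therefore nearly a linear threshold function, and such functions generalize at rate $\sqrt{n/T}$. To keep this function class almost independent of the sample, we evaluate the gradients at an auxiliary estimate that rarely changes when one example is replaced.

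The next result gives the matching lower bound.

**Theorem 5 (Lower bound).** *For either likelihood in (A3) and every integer $1\le d\le n$, some Gaussian prior and some $\mathcal D$ satisfying (A2) and (A3) give $\bar R\le3d/2$ and $\Gamma\gtrsim\sqrt{d/T}$ for the 0-1 loss.*

Let $\Delta^*(R)$ be the supremum of $\Delta$ over all priors, losses and distributions satisfying (A3) and $\bar R\le R$. Theorems 2, 4 and 5, with $d=\min\{\lfloor R/2\rfloor,n\}$, answer Q2.

**Corollary 6 (Optimal conversion).** *For either likelihood,*
$$\Delta^*(R)\asymp\sqrt{\frac{\min\{R,n\}}{T}}\qquad\text{for }2\le R\le n\kappa^{1/16}.$$
*For all $2\le R\le T$, the same holds up to a factor $\sqrt{\ln(e\kappa)}$.*

Thus HT's conversion is optimal for these models when $R\le n$. When $R\asymp n\ln\kappa$, as is typical for a fixed prior, it loses a factor of order $\sqrt{\ln\kappa}$. For larger regret it can lose a power of $\kappa$.

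Because the loss is arbitrary, Theorem 4(b) also bounds the advantage of every membership inference attack (Yeom et al., 2018) against one posterior draw.

## 4. Applications

### 4.1. Robust Priors

Consider the $t$ prior of Proposition 1, whose degrees of freedom scale with $n$ as HT recommend. Assume (A2) and (A3), and let $\tilde\theta$ minimize $L_\theta$ to within $1$. By (3), Theorem 4(b) gives $\Delta\lesssim\sqrt{n/T}$ whenever
$$\mathbb E\ln(1+\|\tilde\theta\|^2/n)\le\kappa^{1/16}.$$
The best-fitting parameter may therefore be superpolynomially large in $\kappa$ without affecting the rate.

The moment condition in (A3) matters here. A heavy-tailed prior follows very large labels, and a single parameter can then record much of the sample. This answers Q4.

**Theorem 7 (Overfitting in one dimension).** *Take Gaussian regression with $n=1$, $x=1$ and a standard Cauchy prior. For every integer $1\le k\le T$, there are a finitely supported $\mathcal D$ and a loss such that $\Gamma\ge\frac18\sqrt{k/T}$, while the regret is $O(k\ln(eT))$ on every sample.*

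### 4.2. Priors That Share Statistical Strength

Suppose that $P_0$ has a log-concave density $p_0$ with mode $0$, and take $\Omega=\ln p_0(0)-\ln p_0$. The posterior density is proportional to $e^{-F}$ and is log-concave. A log-concave density $q$ on $\mathbb R^n$ has entropy at most $n-\ln\sup q$ (Bobkov and Madiman, 2011), so $\mathcal E\le n$.

This covers hierarchical Gaussian priors of any depth. Under (A3), with $K$ tasks of $n$ features each, $\Delta\lesssim\sqrt{nK/T}$ for all variance hyperparameters. HT's regret bound grows with the distances between the tasks' parameters. Those distances may harm the fit, but they cannot raise the gap above this rate.

### 4.3. Priors for Feature Selection

The preceding argument covers the Bayesian lasso at every scale. The spike-and-slab prior is not log-concave, but Theorem 4 still applies.

**Proposition 8.** *Assume (A2) and (A3). Let the coordinates of $\theta$ be independent with prior $p\delta_0+(1-p)\mathcal N(0,\sigma^2)$, and take $\Omega=\|\theta\|^2/(2\sigma^2)$. Then*
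$$\mathcal E\le n\ln\frac{2(1+\kappa\sigma^2)}{(1-p)^2}.$$

Hence $\Delta\lesssim\sqrt{n/T}$ whenever this logarithm is at most $\kappa^{1/16}$, whether or not a sparse parameter fits the data. When a very sparse one does, HT's bound can be smaller.

## 5. Conclusion

HT's conversion from regret to risk is tight for smooth GLMs. For logistic and Gaussian regression, it is tight only until the regret reaches the dimension. Beyond that point, a large difference in regret between two priors need not signal any difference in worst-case overfitting.

Two questions remain open. We have not optimized the exponent $1/16$, and we do not know whether the logarithm in Theorem 4(a) is ever necessary. Also, our upper bounds hold in expectation, and we have not proved a version with HT's $\ln(1/\delta)$ dependence on the confidence level.

## A. Proof of Theorem 4

We use two standard facts.

- Any $m\ge d$ affine functions on $\mathbb R^d$ have at most $(Cm/d)^d$ sign patterns, zeros included (Matoušek, 2002, Chapter 6).
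- For independent uniform signs $\varepsilon_t$ and a class of subsets of $\{1,\dots,T\}$ with VC dimension at most $d$, where $d\ge1$, we have $\mathbb E\sup_A|\sum_{t\in A}\varepsilon_t|\le C\sqrt{dT}$. This is Dudley's bound (Boucheron et al., 2013, Chapter 13).

Since $\Delta\le1$, we may assume that $\kappa$ exceeds a large constant depending on $V$. Set
$$M=\tfrac1{16}\ln\kappa\ge10,\qquad\Lambda=\sqrt\kappa,\qquad\text{so that}\quad\sqrt{nT}=T\kappa^{-1/2}=T/\Lambda.$$

### A.1. An Information Bound

For logistic regression, let $s_\theta(z)=y\,\theta\cdot x$ and $\varphi(s)=\ln(1+e^{-s})$. For Gaussian regression, let $s_\theta(z)=y-\theta\cdot x$ and $\varphi(s)=s^2/2$. After dropping an additive constant, the log-loss is $f_\theta(z)=\varphi(s_\theta(z))\ge0$. In both cases $s_\theta$ is affine in $\theta$, $0<\varphi''\le1$, and $\mathbb Ef_0(z)\le V$.

We use the paired-sample framework of Steinke and Zakynthinou (2020). Draw $2T$ independent points $z_t^\pm$ from $\mathcal D$ and independent uniform signs $\varepsilon_t$, and train on the points $z_t^{\varepsilon_t}$. Write $\sum_{\rm tr}$ and $\sum_{\rm all}$ for sums over the training points and over all points. Every function below may depend on the $2T$ points. Conditional laws, entropies and mutual informations are always taken given these points as well.

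Let $\theta,\theta'$ be conditionally independent posterior draws, and let $g_t=\ell_\theta(z_t^+)-\ell_\theta(z_t^-)$. Jensen's inequality and $\mathbb EF(\theta)\le\mathbb EF(0)+\mathcal E$ give, respectively,
$$T\Delta\le\mathbb E|\varepsilon\cdot g|,\qquad\mathbb E\sum\nolimits_{\rm tr}f_\theta\lesssim T.\tag{4}$$

Take a grid of $O(\kappa^3)$ values in $[-\kappa,\kappa]$ with spacing at most $\kappa^{-2}$. Include the endpoints and the solutions of $\varphi(a)\in\{M,M+1\}$. The signs of $s_\theta(z)-a$, over all points $z$ and grid values $a$, partition $\mathbb R^n$ into $\kappa^{O(n)}$ *cells*.

Call $z$ *remote* for a cell if $s_\theta(z)<-\kappa$ there (logistic case) or $|s_\theta(z)|>\kappa$ there (Gaussian case). A remote point has $f_\theta(z)\ge\kappa$. For any other point, $f_\theta(z)$ varies by at most $1/\kappa$ over the cell.

Call a random vector *tame* if, up to $O(1/\kappa)$ in each coordinate, it is a function of $\theta$ and of a random variable $Y$ that takes $\kappa^{O(n)}$ values given the points.

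**Lemma A.1.** *For tame $u\in[-1,1]^T$ and tame $(a(z))_z\in[0,1]^{2T}$,*
$$\mathbb E|\varepsilon\cdot u|\lesssim\sqrt{n\ln\kappa\cdot\mathbb E\|u\|^2}+n\ln\kappa,\tag{5}$$
$$\mathbb E\sum\nolimits_{\rm all}a\lesssim\mathbb E\sum\nolimits_{\rm tr}a+n\ln\kappa.\tag{6}$$

*Proof.* Let $K$ be the cell of $\theta$, and let $S$ be the set of training points remote for $K$. By (4), $\mathbb E|S|\lesssim n$. By subadditivity and concavity, the entropy of $S$ is at most $2T$ times the binary entropy of $\mathbb E|S|/(2T)$. Hence $\mathrm{Ent}(K,S)\lesssim n\ln\kappa$.

Let $Q_{K,S}$ be the probability measure proportional to $\mathbf 1_K\exp(-\sum_{z\in S}f_\theta(z))P_0(d\theta)$. The total loss on the other training points varies by at most $T/\kappa=n$ over $K$. So the law of $\theta$ given $(\varepsilon,K)$ has density at most $e^n$ with respect to $Q_{K,S}$. Thus $I(\varepsilon;\theta\mid K,S)\le n$, and
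$$I:=I(\varepsilon;\theta,Y)\le\mathrm{Ent}(K,S)+n+\mathrm{Ent}(Y)\lesssim n\ln\kappa.$$

For a fixed vector $u$ and $\eta>0$, we have $\mathbb E\exp(\eta|\varepsilon\cdot u|-\eta^2\|u\|^2/2)\le2$. If $u$ is a function of $(\theta,Y)$, the Donsker–Varadhan inequality therefore gives
$$\mathbb E|\varepsilon\cdot u|\le(I+\ln2)/\eta+\eta\,\mathbb E\|u\|^2/2.$$
Optimizing $\eta$ proves (5) for such $u$. Coordinate errors of size $O(1/\kappa)$ change $\varepsilon\cdot u$ and $\|u\|^2$ by $O(n)$, so (5) holds for all tame $u$.

For (6), apply (5) to $u_t=a(z_t^+)-a(z_t^-)$. Then use $\sum_{\rm all}a=2\sum_{\rm tr}a-\varepsilon\cdot u$ and $\|u\|^2\le\sum_{\rm all}a$. ∎

Taking $u=g$ proves part (a). From now on, assume $\mathcal E\le Vn\kappa^{1/16}$.

### A.2. Comparing Two Parameters

For parameters $\theta_1,\theta_2$ and a point $z$, write $s_i=s_{\theta_i}(z)$ and $f_i=\varphi(s_i)$. Define
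$$J_z=\tfrac12f_1+\tfrac12f_2-\varphi\big(\tfrac{s_1+s_2}2\big),\qquad H_z(\theta_1,\theta_2)=\mathbf 1\{f_1\le M+1\}\,(1-e^{-J_z}),$$
$$\delta_z(\theta_1,\theta_2)=\min\{1,\ |\min(s_1,M)-\min(s_2,M)|\}.$$
In the Gaussian case, $J_z=(s_1-s_2)^2/8$. In the logistic case, with $q_i=1/(1+e^{s_i})$,
$$1-e^{-J_z}=\tfrac12(\sqrt{q_1}-\sqrt{q_2})^2+\tfrac12(\sqrt{1-q_1}-\sqrt{1-q_2})^2.\tag{7}$$
These formulas show that the cells of $\theta_1$ and $\theta_2$ determine $H_z$ up to $O(1/\kappa)$. Also, $H_z\le J_z$, so convexity of $\Omega$ gives
$$\sum\nolimits_{\rm tr}H_z(\theta_1,\theta_2)\le\tfrac12F(\theta_1)+\tfrac12F(\theta_2)-\inf F.\tag{8}$$

**Lemma A.2.** *Suppose that $f_1\le M+1$. Then:*

*(a) $\delta_z^2\lesssim e^MH_z$;*

*(b) if $s_1,s_2\ge M-4$, then $|f_1-f_2|\lesssim e^{-M/2}\sqrt{H_z}$;*

*(c) if $\delta_z<1$, then $(f_1-f_2)^2\lesssim M^2e^MH_z$, and in all cases $\min\{1,(f_1-f_2)^2\}\lesssim M^2e^MH_z$.*

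*Proof.* (a) We have $J_z=\frac12\int\min\{|a-s_1|,|a-s_2|\}\varphi''(a)\,da$, where the integral runs over the interval between $s_1$ and $s_2$. Since $s_1\ge-M-1$, that interval has a subinterval of length $\delta_z$ inside $[-M-2,M]$, where $\varphi''\gtrsim e^{-M}$. So $J_z\gtrsim e^{-M}\delta_z^2$. Finally, $H_z\ge\frac12\min\{J_z,1\}$.

(b) This case occurs only for the logistic likelihood, because in the Gaussian case $|s_1|\le\sqrt{2M+2}<M-4$. Here $f_i=-\ln(1-q_i)$ and $q_i\le e^{4-M}$. Hence $|f_1-f_2|\le2(\sqrt{q_1}+\sqrt{q_2})\,|\sqrt{q_1}-\sqrt{q_2}|$, and (7) applies.

(c) Let $\delta_z<1$. If $s_1>M-1$, use (b). Otherwise $|s_1-s_2|=\delta_z$ and $|\varphi'|\le M$ between $s_1$ and $s_2$, so use (a). When $\delta_z=1$, the last claim follows from (a). ∎

### A.3. A Stable Auxiliary Estimate

The following objective depends on the signs only through losses above $\Lambda$:
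$$G(\theta)=\Omega(\theta)+\tfrac12\sum\nolimits_{\rm all}\min(f_\theta,\Lambda)+\sum\nolimits_{\rm tr}(f_\theta-\Lambda)_+.$$
Fix a sequence of parameters whose points $(\theta,\Omega(\theta))$ are dense in the finite part of the graph of $\Omega$. Let $\vartheta$ be the first member of the sequence that minimizes $\lfloor G\rfloor$ over the sequence. Then $G(\vartheta)\le\inf G+1$. Let $\pi_t$ be the probability that flipping $\varepsilon_t$ changes $\vartheta$.

**Lemma A.3.** *We have*
$$\mathbb E\sum\nolimits_{\rm all}\min(f_\vartheta,\Lambda)\lesssim T,\qquad\sum_t\pi_t\lesssim\sqrt{nT},\tag{9}$$
$$\mathbb E\sum\nolimits_{\rm all}H_z(\vartheta,\theta)\lesssim T\kappa^{-1/5},\qquad\mathbb E\sum\nolimits_{\rm all}H_z(\theta,\theta')\lesssim T\kappa^{-15/16}.\tag{10}$$

*Proof.* The first bound follows from $\mathbb EG(0)\le VT$.

Suppose that flipping $\varepsilon_t$ changes $\vartheta$. Then one of the two estimates has loss above $\Lambda$ at $z_t^+$ or $z_t^-$. Otherwise the flip would change neither of their $G$-values, and so would not change their order. By symmetry, $\pi_t\le2\Pr(\max_\pm f_\vartheta(z_t^\pm)>\Lambda)$. The first bound then gives $\sum_t\pi_t\lesssim T/\Lambda$.

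For either parameter $\theta$ or $\vartheta$, put $a=\min(f,\Lambda)/\Lambda$ and $u_t=a(z_t^+)-a(z_t^-)$. These vectors are tame, and $F-G=\frac\Lambda2\,\varepsilon\cdot u$ at that parameter. Moreover,
$$\mathbb E\|u\|^2\le\mathbb E\sum\nolimits_{\rm all}a\lesssim T/\Lambda,$$
by (9) for $\vartheta$, and by (4) and (6) for $\theta$. So at both parameters, (5) gives
$$\mathbb E|F-G|\lesssim T\big(\kappa^{-1/4}\sqrt{\ln\kappa}+\kappa^{-1/2}\ln\kappa\big)\lesssim T\kappa^{-1/5}.$$
Since $G(\vartheta)\le G(\theta)+1$, it follows that $\mathbb E[F(\vartheta)-\inf F]\lesssim T\kappa^{-1/5}$. Now (8) and (6) give (10), with $Y$ the cell of $\vartheta$ or of $\theta'$. ∎

Write $\varepsilon_{-t}$ for the signs other than $\varepsilon_t$. To *freeze* $\vartheta$ at $t$ is to replace it by the estimate obtained with $\varepsilon_t$ set to $+1$. This makes it a function of $\varepsilon_{-t}$, and it changes the expectation of any bounded expression by $O(\pi_t)$.

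### A.4. Removing the Exceptional Pairs

Let $N_t$ indicate that $f_\vartheta(z)\le M$ at both points of pair $t$. Let $\chi_t$ indicate that, in addition, $\delta_z(\vartheta,\theta)\le1/(8M)$ at both points. Then
$$\chi_t=1\quad\Longrightarrow\quad|f_\theta(z_t^\pm)-f_\vartheta(z_t^\pm)|\le\tfrac14.\tag{11}$$
Indeed, $|\varphi'|\le M$ on the relevant interval. Truncating $s$ at $M$ changes the logistic loss by at most $e^{-M}$, and it has no effect in the Gaussian case.

By Markov's inequality, (9), (10) and Lemma A.2(a),
$$\mathbb E\sum_t(1-\chi_t)\lesssim T/M+M^2e^MT\kappa^{-1/5}\lesssim T/\ln\kappa.$$
The vector $\chi$ is determined by the signs of $O(T)$ affine functions of $(\theta,\vartheta)$, so it takes $\kappa^{O(n)}$ values. Applying (5) with $Y=\chi$ gives
$$\mathbb E\Big|\sum_t\varepsilon_t(1-\chi_t)g_t\Big|\lesssim\sqrt{nT}.$$
It remains to prove that $\mathbb E|X|\lesssim\sqrt{nT}$, where $X=\sum_t\varepsilon_t\chi_tg_t$.

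### A.5. Replacing the Signs by a Second Draw

Let $d_t(\theta)=\frac12(f_\theta(z_t^-)-f_\theta(z_t^+))$. Given $\varepsilon_{-t}$, the two possible posteriors $P^\pm$ satisfy $dP^+/dP^-=e^{2(d_t-\beta_t)}$ for a number $\beta_t=\beta_t(\varepsilon_{-t})$. Their densities with respect to $(P^++P^-)/2$ are thus $1\pm r_t$, where $r_t=\tanh(d_t-\beta_t)$. In particular, $r_t$ has mean zero under this average. It follows that
$$\mathbb E[\varepsilon_t\mid\theta,\varepsilon_{-t}]=r_t(\theta),\qquad\mathbb E[r_t(\theta')\mid\varepsilon]=\varepsilon_t\rho_t,\quad\text{where }\rho_t=\mathbb E[r_t(\theta)^2\mid\varepsilon_{-t}].\tag{12}$$
The first identity is a paired form of the membership formula of Sablayrolles et al. (2019).

Put $\tau_t=\tanh(d_t(\theta)-d_t(\theta'))$, and let $\operatorname{clip}$ denote projection onto $[-1,1]$.

**Lemma A.4.** $\displaystyle\sum_t\mathbb E\Big[\chi_t\,\big|r_t(\theta)-\mathbb E[\tau_t\mid\theta,\varepsilon]\big|\Big]\lesssim\sqrt{nT}$.

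*Proof.* Define
$$u_t=N_t\operatorname{clip}(d_t(\theta)-d_t(\vartheta)),\qquad U_t=\big(u_t-N_t\operatorname{clip}(\beta_t-d_t(\vartheta))\big)\,r_t(\theta).$$
Since clipping is monotone, $U_t\ge0$. Freezing $\vartheta$ and using (12) gives $\mathbb EU_t=\mathbb E[\varepsilon_tu_t]+O(\pi_t)$, because $\varepsilon_t$ is independent of $\varepsilon_{-t}$.

The vector $u$ is tame, with $Y$ the cell of $\vartheta$. By Lemma A.2(c) and (10), $\mathbb E\|u\|^2\lesssim M^2e^MT\kappa^{-1/5}\lesssim T/\ln\kappa$. Thus (5) and (9) give $\sum_t\mathbb EU_t\lesssim\sqrt{nT}$. It suffices to bound the $t$-th term of the lemma by $O(\mathbb EU_t+\pi_t)$.

If $\chi_t=1$ and $|\beta_t-d_t(\vartheta)|>\frac12$, then (11) gives $U_t\ge\frac14\tanh\frac14$. The integrand is at most $2$, so this case contributes $O(\mathbb EU_t)$.

The remaining case lies in the event $A_t=\{N_t=1,\ |\beta_t-d_t(\vartheta)|\le\frac12\}$, which is determined by $\varepsilon$. On $A_t$,
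$$U_t\ge\min\{|d_t(\theta)-\beta_t|,\tfrac12\}\,|r_t(\theta)|\ge\tfrac12r_t(\theta)^2.$$
The addition formula for $\tanh$ gives $\tau_t-r_t(\theta)+r_t(\theta')=\tau_t\,r_t(\theta)\,r_t(\theta')$. Hence, by (12),
$$\big|r_t(\theta)-\mathbb E[\tau_t\mid\theta,\varepsilon]\big|\le\rho_t+\tfrac12r_t(\theta)^2+\tfrac12\mathbb E[r_t(\theta')^2\mid\varepsilon].$$
Freezing shows that $\mathbb E[\mathbf 1_{A_t}\rho_t]=\mathbb E[\mathbf 1_{A_t}r_t(\theta)^2]+O(\pi_t)$. Also, $\theta$ and $\theta'$ have the same law given $\varepsilon$. This case therefore contributes at most $4\mathbb EU_t+O(\pi_t)$. ∎

Let $\psi=\operatorname{clip}(X/\sqrt T)$, so that $|X|\le\sqrt T+\psi X$. For any functions $h_t(\theta,\vartheta)\in[-1,1]$, we claim that
$$\Big|\mathbb E\Big[\psi\sum_t\chi_th_t(\varepsilon_t-\tau_t)\Big]\Big|\lesssim\sqrt{nT}.\tag{13}$$
To see this for the $t$-th term, delete the $t$-th summand of $X$ from the definition of $\psi$, and freeze $\vartheta$. The factor $\psi\chi_th_t$ is then a function of $(\theta,\varepsilon_{-t})$. By (12), we can thus replace $\varepsilon_t$ by $r_t(\theta)$ at a cost of $O(T^{-1/2}+\pi_t)$. Summing these costs and applying Lemma A.4 proves (13).

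Define $b_t=\chi_t\,\mathbb E[\psi\tau_t\mid\theta,\vartheta]$. Taking $h=g$ in (13) gives
$$\mathbb E|X|\le\mathbb E\sum_t|b_t|+O(\sqrt{nT}).\tag{14}$$

### A.6. Reduction to Linear Thresholds

Let $w_z$ be the gradient of $\theta\mapsto f_\theta(z)$ at $\vartheta$ if $s_\vartheta(z)\le M-2$, and let $w_z=0$ otherwise. Put $v_t=\frac12(w_{z_t^-}-w_{z_t^+})$. Let $B_t$ indicate that $\delta_z(\theta,\theta')=1$ at one of the points of pair $t$. Abbreviate $H_z=H_z(\theta,\theta')$ and $\tilde H_z=H_z(\vartheta,\theta)$.

Suppose that $\chi_t=1$ and $B_t=0$, and let $z$ belong to pair $t$. By (11), Lemma A.2 applies to both $(\vartheta,\theta)$ and $(\theta,\theta')$. If $s_\vartheta(z)\le M-2$, the truncations in both distances $\delta_z$ are inactive. Then $\varphi''\le1$ gives
$$|f_\theta(z)-f_{\theta'}(z)-w_z\cdot(\theta-\theta')|\le\delta_z(\theta,\theta')\big(\delta_z(\vartheta,\theta)+\delta_z(\theta,\theta')\big)\lesssim e^M\Big(\sqrt{H_z\tilde H_z}+H_z\Big).$$
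Otherwise $s_\theta(z),s_{\theta'}(z)\ge M-4$, and the left side is $O(e^{-M/2}\sqrt{H_z})$ by Lemma A.2(b).

Combining these bounds with $|\tanh a-a|\le a^2$ and Lemma A.2(c), we obtain
$$\xi_t:=\chi_t(1-B_t)\,|\tau_t-v_t\cdot(\theta-\theta')|\lesssim\sum_{z=z_t^\pm}\Big(e^M\sqrt{H_z\tilde H_z}+e^{-M/2}\sqrt{H_z}+M^2e^MH_z\Big).$$
By Cauchy–Schwarz, (10) and $e^M=\kappa^{1/16}$,
$$\mathbb E\sum_t\xi_t\lesssim T\Big(\kappa^{\frac1{16}-\frac{15}{32}-\frac1{10}}+\kappa^{-\frac1{32}-\frac{15}{32}}+M^2\kappa^{-\frac78}\Big)\lesssim\sqrt{nT}.\tag{15}$$
Lemma A.2(a), Lemma A.2(c) and (10) also give
$$\mathbb E\sum_t\chi_t(B_t+\tau_t^2)\lesssim TM^2\kappa^{-7/8}.\tag{16}$$

We cannot average the linear approximation directly, because it is uncontrolled when $B_t=1$. Instead we use Maurey's sampling argument (Pisier, 1981). Given $(\theta,\vartheta)$, draw $m=\lceil\kappa^{1/4}\rceil$ independent copies $(\psi_i,\theta_i')$ of $(\psi,\theta')$. Let $\tau_{t,i}$, $\xi_{t,i}$ and $B_{t,i}$ be the corresponding quantities, and set
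$$\lambda=\frac1m\sum_{i=1}^m\psi_i(\theta-\theta_i').$$
When $\chi_t=1$,
$$\min\{1,|b_t-v_t\cdot\lambda|\}\le\Big|b_t-\frac1m\sum_i\psi_i\tau_{t,i}\Big|+\frac1m\sum_i\xi_{t,i}+\sum_iB_{t,i}.$$
The first term on the right has conditional second moment at most $\mathbb E[\tau_t^2\mid\theta,\vartheta]/m$. So (15) and (16) give
$$\mathbb E\sum_t\chi_t\min\{1,|b_t-v_t\cdot\lambda|\}\lesssim TM\kappa^{-9/16}+\sqrt{nT}+TM^2\kappa^{-5/8}\lesssim\sqrt{nT}.\tag{17}$$

Take $\operatorname{sign}0=1$. Since $|b_t|\le\chi_t$,
$$|b_t|\le b_t\operatorname{sign}(v_t\cdot\lambda)+2\chi_t\min\{1,|b_t-v_t\cdot\lambda|\}.$$
Now use (17), and apply (13) with $h_t=\mathbb E[\operatorname{sign}(v_t\cdot\lambda)\mid\theta,\vartheta]$. This yields
$$\mathbb E\sum_t|b_t|\le\mathbb E\,\Phi_\vartheta(\varepsilon)+O(\sqrt{nT}),\tag{18}$$
where
$$\Phi_\vartheta(\varepsilon)=\sup_{\theta,\lambda\in\mathbb R^n}\Big|\sum_t\varepsilon_t\,\chi_t(\theta,\vartheta)\operatorname{sign}(v_t(\vartheta)\cdot\lambda)\Big|.$$

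Fix a value of $\vartheta$. On any $k$ indices, the coefficients in this sum are determined by the signs of $O(k)$ affine functions of $(\theta,\lambda)\in\mathbb R^{2n}$. The sets on which they equal $+1$, and those on which they equal $-1$, therefore form classes of VC dimension $O(n)$. By Dudley's bound, the mean of $\Phi_\vartheta$ under uniform signs is $O(\sqrt{nT})$, uniformly in the fixed value.

Flipping one sign changes $\Phi_\vartheta$ by at most $2$. Its martingale expansion about its mean thus has the form $\sum_t\varepsilon_ta_t(\vartheta,\varepsilon_1,\dots,\varepsilon_{t-1})$, with $|a_t|\le1$. Substitute the random $\vartheta$ and freeze it in each term. The $t$-th term then has expectation $O(\pi_t)$, so (9) gives $\mathbb E\,\Phi_\vartheta(\varepsilon)\lesssim\sqrt{nT}$.

By (14) and (18), $\mathbb E|X|\lesssim\sqrt{nT}$. Together with Section A.4 and (4), this proves part (b). ∎

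## B. Proofs of the Lower Bounds

Let $1\le m\le T$. Let $S$ be a sum of $T$ independent variables, each equal to $+1$ and to $-1$ with probability $m/(2T)$ apiece, and to $0$ otherwise. Then $\mathbb ES^2=m$ and $\mathbb ES^4\le4m^2$. The Hölder and Paley–Zygmund inequalities give
$$\mathbb E|S|\ge\sqrt m/2,\qquad\Pr(|S|\ge\sqrt m/2)\ge9/64.\tag{19}$$

### B.1. Proof of Theorem 3

The labels, which may be coded as integers, are $0$ and the triples $(k,j,b)$ with $1\le j\le k$ and $b=\pm1$. Set
$$p((k,j,b)\mid u)=\frac{2^{-k}}{8k}\exp\big(b\,9^{-k}\cos(3^ju)\big).$$
Let $q(u)$ be the sum of these probabilities, and let $p(0\mid u)=1-q(u)$. Each triple satisfies (A1) with $c=1$. So does the label $0$, because $q\le1/3$, $|q'|\le q/3$ and $|q''|\le10q/9$.

For a triple $y=(k,j,b)$, define the loss
$$\ell(p,y)=\tfrac12-\tfrac12\operatorname{clip}\big(9^k\ln(2^{k+3}k\,p(y))\big),$$
and let $\ell(p,0)=0$. For a distribution in the model, the loss on a triple equals $(1-b\cos(3^ju))/2$.

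Take $k=\lfloor\frac1{10}\ln\kappa\rfloor$, so that $9^k\le\kappa^{1/4}$. Under $\mathcal D$, let $x=e_i$ and $y=(k,j,b)$, with $i,j,b$ independent and uniform. Let $S_{ij}$ be the sum of $b$ over the examples with indices $(i,j)$, and put
$$W(\theta)=\sum_{i,j}S_{ij}\cos(3^j\theta_i).$$
Then $L_\theta=\text{const}-9^{-k}W(\theta)$ and $\mathrm{gap}=W(\theta)/(2T)$. By periodicity, a maximum likelihood estimate lies in $[-\pi,\pi]^n$, where (2) is $O(n\ln\kappa)$.

We bound $\max W$ from below by the classical Riesz product argument. Balanced ternary expansions are unique, so $\frac1{2\pi}\prod_j(1+\operatorname{sign}(S_{ij})\cos(3^ju))$ is a probability density on $[-\pi,\pi]$. Under it, $\cos(3^ju)$ has mean $\operatorname{sign}(S_{ij})/2$. Hence $\max W\ge\frac12\sum_{i,j}|S_{ij}|$.

By (1), the posterior mean of $W$ is at least $\max W$ minus $9^k$ times the regret. Applying (19) with $m=\kappa/k$ gives
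$$2T\Gamma\ge\tfrac14n\sqrt{k\kappa}-O(\kappa^{1/4}n\ln\kappa).$$
For large $\kappa$ the first term dominates, so $\Gamma\gtrsim\sqrt{k/\kappa}$. ∎

### B.2. Proof of Theorem 5

Let $x$ be uniform on $e_1,\dots,e_d$, and let $y$ be an independent uniform sign. Take $m=T/d$ and the prior $\mathcal N(0,I/m)$. Let $T_i$ count the examples with $x=e_i$, and let $S_i$ be the sum of their labels.

Jensen's inequality and $\varphi''\le1$ give $L_{Bayes}\le\mathbb E_{P_0}L_\theta\le L_0+d/2$. Also,
$$L_0-\inf_\theta L_\theta\le\sum_{i:\,T_i>0}S_i^2/T_i.$$
This is immediate in the Gaussian case and follows from $\mathrm{KL}\le\chi^2$ in the logistic case. The sum has mean at most $d$, so $\bar R\le3d/2$.

For the 0-1 loss, $\mathrm{gap}=\frac1{2T}\sum_iS_i\operatorname{sign}\theta_i$. The posterior density of $\theta_i$ is proportional to $e^{\alpha S_iu}w_i(u)$, where $\alpha\in\{\frac12,1\}$, $w_i$ is even, and
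$$e^{-(m+T_i)u^2/2}\le w_i(u)\le e^{-mu^2/2}.$$
The posterior mean of $S_i\operatorname{sign}\theta_i$ is the mean of $|S_i|\tanh(\alpha|S_i|u)$ under the density proportional to $\cosh(\alpha S_iu)w_i(u)$ on $u>0$. Removing the increasing factor $\cosh(\alpha S_iu)$ can only lower this mean.

The mean is always nonnegative, and by the bounds on $w_i$ it is $\gtrsim\sqrt m$ when $|S_i|\ge\sqrt m/2$ and $T_i\le16m$. By (19) and Markov's inequality, that event has probability at least $5/64$. Thus $\Gamma\gtrsim d\sqrt m/T=\sqrt{d/T}$. ∎

### B.3. Proof of Theorem 7

We use the familiar device of storing several sums in the digits of one number. Let $A=aT^3$, where $a$ is a large absolute integer constant. Let $y=bA^j$, with $j$ uniform on $\{1,\dots,k\}$ and $b$ an independent uniform sign. Let $S_j$ be the sum of $b$ over the examples with index $j$.

The sample mean satisfies $T\bar y=\sum_jS_jA^j$. Since $|S_j|<A/2$, this multiple of $A$ determines every $S_j$. Since $|\bar y|\le A^k$, (3) bounds the regret by $R_0=O(k\ln A)$.

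By (1), $T(\theta-\bar y)^2/2$ has posterior mean at most $R_0$. Hence
$$\Pr(|T\theta-T\bar y|\ge A/2)\le8TR_0/A^2=O(1/(aT)).$$
Round $T\theta$ to the nearest multiple of $A$ and decode the digits $\hat S_j(\theta)$, using arbitrary values if the result is not a possible sum. Take the loss $(1-b\operatorname{sign}\hat S_j(\theta))/2$. Then
$$\mathrm{gap}=\frac1{2T}\sum_jS_j\operatorname{sign}\hat S_j(\theta).$$
By (19) with $m=T/k$, we have $\Gamma\ge\frac14\sqrt{k/T}-O(1/(aT))$. For large $a$ this is at least $\frac18\sqrt{k/T}$. ∎

## C. Proof of Proposition 8

Let $\theta^*$ minimize $F$, and put $D=F-F(\theta^*)$. Since $0\le\varphi''\le1$,
$$\frac{\|\theta-\theta^*\|^2}{2\sigma^2}\le D(\theta)\le\frac12(\theta-\theta^*)^\top\Big(\sigma^{-2}I+\sum_tx_tx_t^\top\Big)(\theta-\theta^*).$$
The posterior is proportional to $e^{-D}d\nu$, where $\nu$ is the $n$-fold product of the measure $p\delta_0+(1-p)(2\pi\sigma^2)^{-1/2}du$.

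The lower bound on $D$ gives $\int e^{-D/2}d\nu\le2^{n/2}$. For the normalizing constant, keep only the absolutely continuous part of $\nu$. The upper bound on $D$, (A2) and the arithmetic–geometric mean inequality give
$$\int e^{-D}d\nu\ge(1-p)^n\det\Big(I+\sigma^2\sum_tx_tx_t^\top\Big)^{-1/2}\ge(1-p)^n(1+\kappa\sigma^2)^{-n/2}.$$
By Jensen's inequality, $\mathbb E_{P_T}D\le2\ln\big(\int e^{-D/2}d\nu\big/\int e^{-D}d\nu\big)$. Substituting the two estimates proves the proposition. ∎
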